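# CALDERÓN–ZYGMUND AND SCHAUDER ESTIMATES FOR ELLIPTIC EQUATIONS WITH UNIFORMLY CONVEX GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly elliptic equations with a constraint $H(x,\nabla u)\le0$ are considered, where $H$ is of class $C^{1,1}$ and uniformly convex in the gradient. For Bellman operators with Hölder continuous coefficients and right hand side, solutions are shown to have the optimal interior regularity $C^{1,1}$. Continuous data give $W^{2,p}_{\rm loc}$ for Bellman operators and $C^{1,\alpha}_{\rm loc}$ for Isaacs operators. For the Poisson equation with the constraint $|\nabla u|\le g$ on a smooth domain, with zero boundary values, a nonnegative load and a positive $g\in C^{1,1}$, the estimates hold up to the boundary. The hypothesis on $g$ is sharp in dimensions $d\ge2$: under any concave modulus of continuity for $\nabla g$ weaker than Lipschitz, the multiplier can have a singular part.

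**Mathematics Subject Classification.** 35B65, 35J60, 35R35, 49L25.

*Keywords and phrases.* Gradient constraints, optimal regularity, Bellman equation, Lagrange multiplier, regularization.

## 1. INTRODUCTION

This paper concerns the regularity of solutions to

$$\max\{-\Delta u-f,\ |\nabla u|-g\}=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma=\partial\Omega,\tag{1.1}$$

in a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, and to the more general equation of singular stochastic control

$$\max\{-F(x,u,\nabla u,D^2u),\ H(x,\nabla u)\}=0\quad\text{in }\Omega.\tag{1.2}$$

The equation in (1.1) corresponds to $F=\Delta u+f$ and $H=|\nabla u|^2-g^2$.

The theory begins with Evans [10]. For linear operators, Wiegner [20] proved interior $C^{1,1}$ regularity, and Ishii and Koike [16] reached the boundary. Bellman operators and general convex constraints were treated by Yamada [21], Hynd [14], and Hynd and Mawi [15]. These papers differentiate a penalized equation and therefore need differentiable data. Other methods apply when the problem reduces to a double obstacle problem [2, 18], or when the solution is known to be concave [9].

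The smoothness of the data also matters in computation. Griesse and Kunisch [13] solve (1.1) by applying a semi-smooth Newton method to

$$-\Delta u_\gamma+\gamma\max\{0,|\nabla u_\gamma|^2-g^2\}=f\ \text{ in }\Omega,\qquad u_\gamma=0\ \text{ on }\Gamma.\tag{1.3}$$

Their passage to the limit $\gamma\to\infty$ rests on estimates for the approximations of the multiplier $\lambda=\Delta u+f$. In one dimension they bound these in $L^2$ by $\|f\|_{L^2}+\|g'\|_{L^2}$. In several dimensions their bound is an interior one, and it involves $\|f\|_{C^1}$ and $\|g\|_{C^2}$. This raises the question of which derivatives of the data the problem itself requires.

We show that no derivative of $f$ or of the coefficients is needed, whereas both derivatives of $g$ are. Let $F$ be uniformly elliptic, and let $H$ be $C^{1,1}$ and uniformly convex in the gradient.

1. If the coefficients are continuous, viscosity solutions of (1.2) are in $C^{1,\alpha}_{\rm loc}$ for some $\alpha>0$. If the principal part of $F$ is concave in the Hessian, they are in $W^{2,p}_{\rm loc}$ for all $p<\infty$ (Theorem 2.4).
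2. If $F$ and its principal part are concave in the Hessian and the data are Hölder continuous, with any exponent, solutions are in $C^{1,1}_{\rm loc}$ (Theorem 3.5). This is our main result.
3. For (1.1) with smooth $\Gamma$, $0\le f\in L^p$, $p>d$, and $0<g\in C^{1,1}$, we have $0\le\lambda\le f+c(\Omega,g)$ throughout $\Omega$. If $f$ is bounded, the error of (1.3) is $O(1/\gamma)$. If $f$ is Hölder continuous, then $u\in C^{1,1}(\overline\Omega)$ (Section 4).
4. For every concave modulus of continuity weaker than Lipschitz, there is a positive $g$ whose gradient has this modulus and for which the solution of (1.1) on a ball, with $f\equiv1$, is not in $W^{2,1}_{\rm loc}$ (Theorem 5.3).

To our knowledge, $C^{1,1}$ regularity for Hölder continuous $f$ is new even for the Laplacian, and the Hölder estimate for the gradient is the first for (1.2) without convexity or concavity of $F$. Bounds for the Hessian with rough right hand sides are known for obstacle-type problems [1, 11]. There the Hessian is known in advance to be bounded on the active set, whereas here this is the main thing to be proved. A loss of regularity for rough constraints was found by Andersson, Shahgholian and Weiss [2], who obtained the sharp class $C^{1,\alpha/2}$ for a related problem with $C^\alpha$ Hamiltonians. Their extremal example, due to S. Müller, still belongs to $W^{2,1}$.

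The paper is organized as follows. Section 2 shows that a paraboloid which touches $u$ from below and violates the elliptic inequality can be moved along a characteristic of $H$ without losing contact. In Section 3 we combine this with the weak Harnack inequality, applied in a frame that follows a characteristic. The outcome is that second differences of $u$ at two consecutive scales almost agree where they are largest. Section 4 treats (1.1) and (1.3), and Section 5 contains the counterexamples. The results quoted from the theory of unconstrained fully nonlinear equations are collected in the Appendix.

**Notation.** The letter $c$ stands for positive constants that may vary from line to line, and $d_\Gamma$ is the distance to $\Gamma$. For a symmetric matrix $M$, $|M|$ is the operator norm, and $\mathcal P^-(M)$, $\mathcal P^+(M)$ are the infimum and supremum of $\operatorname{tr}(aM)$ over $\nu I\le a\le\nu^{-1}I$. An operator $G$ is *$\nu$-elliptic* if
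$$\mathcal P^-(M-M')\le G(M)-G(M')\le\mathcal P^+(M-M')$$
whenever its other arguments are fixed. We write $(\xi,M)\in J^-u(x)$ if
$$u(x+y)\ge u(x)+\xi\cdot y+\tfrac12My\cdot y+o(|y|^2),$$
and define $J^+u(x)$ by the opposite inequality. Mean values are denoted by $\operatorname{avg}$.

## 2. ANALYSIS OF THE CASE OF CONTINUOUS COEFFICIENTS

**Assumption 2.1.** *We assume that $H\in C^{1,1}_{\rm loc}(\mathbb R^d\times\mathbb R^d)$ and that $\xi\mapsto H(x,\xi)-\kappa|\xi|^2$ is convex for some $\kappa>0$. The operator $F$ is continuous and $\nu$-elliptic. It has a $\nu$-elliptic principal part $F_0$ with $F_0(x,0)=0$ and*
$$|F_0(x,M)-F_0(y,M)|\le\omega(|x-y|)\,|M|,\qquad|F(x,r,\xi,M)-F_0(x,M)|\le N.$$
*Here $\omega$ is a modulus of continuity, and $N$ is uniform for $(r,\xi)$ in bounded sets.*

This covers infima, and suprema of infima, of uniformly elliptic linear operators with uniformly bounded and equicontinuous coefficients and source terms.

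By a *solution* of (1.2) we mean a bounded, locally Lipschitz function $u$ such that

- **(S1)** $H(x,\nabla u)\le0$ a.e.;
- **(S2)** $F(x,u(x),\xi,M)\ge0$ for $(\xi,M)\in J^+u(x)$;
- **(S3)** $F(x,u(x),\xi,M)\le0$ for $(\xi,M)\in J^-u(x)$ with $H(x,\xi)<0$.

Since $H$ is convex and coercive in $\xi$, these are the usual bounded continuous viscosity solutions. A subgradient of $u$ lies in the convex hull of the limits of nearby gradients. Thus (S1) and (S3) imply

$$H(x,\xi)=0\quad\text{if }(\xi,M)\in J^-u(x)\text{ and }F(x,u(x),\xi,M)>0.\tag{2.1}$$

### 2.1. Propagation along characteristics

Fix an open ball $D\supset\overline\Omega$ and $R$ such that $|\xi|\le R$ whenever $x\in D$ and $H(x,\xi)\le0$. Put
$$E(x,\xi;y,\zeta)=H(x+y,\zeta)-H(x,\xi)-H_x(x,\xi)\cdot y-H_\xi(x,\xi)\cdot(\zeta-\xi).$$
By Assumption 2.1 and Young's inequality, there is $K\ge1$ such that $|H_\xi|\le K$ and

$$\tfrac\kappa2|\zeta-\xi|^2-K|y|^2\le E(x,\xi;y,\zeta)\le K\big(|y|^2+|\zeta-\xi|^2\big)\tag{2.2}$$

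for $x,x+y\in D$ and $|\xi|,|\zeta|\le R$.

If $H(x,\xi)=0$, the *characteristic* from $(x,\xi)$ is the solution of
$$X'=-H_\xi(X,P),\quad P'=H_x(X,P),\quad U'=P\cdot X',\qquad(X,P,U)(0)=(x,\xi,u(x)).$$
It satisfies $H(X,P)=0$. As long as the points $X(t)+y$ remain in $\Omega$,

$$t\mapsto u(X(t)+y)-U(t)-P(t)\cdot y+Kt|y|^2\quad\text{is nondecreasing}.\tag{2.3}$$

Indeed, by Fubini's theorem, for a.e. $(t,y)$ the gradient $\zeta=\nabla u(X(t)+y)$ exists and satisfies the constraint. The derivative in $t$ then equals
$$E(X,P;y,\zeta)-H(X+y,\zeta)+K|y|^2\ge0.$$
Continuity extends (2.3) to every $y$.

For first order equations, the propagation of second order jets along optimal trajectories is studied in [7]. In the following lemma the trajectory is not known to be optimal. Its optimality is deduced from the failure of the elliptic inequality.

**Lemma 2.2** (propagation of contact). *Let $u$ solve (1.2) under Assumption 2.1, and let $(\xi,M)\in J^-u(x)$ with $H(x,\xi)=0$. Suppose that the characteristic from $(x,\xi)$ satisfies $X([0,\ell])\subset\Omega$ and*
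$$F\big(X(t),u(X(t)),P(t),M-2KtI\big)>0\quad\text{for }0\le t\le\ell.\tag{2.4}$$
*Then $u(X(t))=U(t)$, and $P(t)$ is a subgradient of $u$ at $X(t)$, for $0\le t\le\ell$. Moreover,*
$$M\le\Big(2K\ell+\frac1{\kappa\ell}\Big)I.\tag{2.5}$$

*Proof. Contact.* Choose $\delta>0$ so small that (2.4) remains true for $M_t=M-(2Kt+4\delta)I$, and set
$$\Psi(t,y)=u(X(t)+y)-U(t)-P(t)\cdot y-\tfrac12M_ty\cdot y.$$
For small $r>0$ and $|y|\le r$ we have $\Psi(0,y)\ge\delta|y|^2$. By (2.3), $\Psi(t,y)\ge\delta|y|^2$ for all $t\in[0,\ell]$. After decreasing $r$, we also have
$$F\big(X(t)+y,\,u(X(t)+y),\,P(t)+M_ty,\,M_t\big)>0\quad\text{for }|y|\le r,\ 0\le t\le\ell.$$

The function $m(t)=\min_{|y|\le r}\Psi(t,y)$ is Lipschitz and nonnegative, and $m(0)=0$. Let $t\in(0,\ell)$ be a point of differentiability with $m(t)<\delta r^2$, and let $y$ be a minimizer. Then $|y|^2\le m(t)/\delta<r^2$. With $z=X(t)+y$ and $\zeta=P(t)+M_ty$, we have $(\zeta,M_t)\in J^-u(z)$. Hence $H(z,\zeta)=0$ by (2.1).

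The function $s\mapsto\Psi(s,z-X(s))$ is differentiable, because $u$ enters it only through the constant $u(z)$. It lies above $m$ near $s=t$ and agrees with $m$ at $t$. The derivatives therefore coincide:
$$m'(t)=E(X,P;y,\zeta)-H(z,\zeta)+K|y|^2\le K(2+|M_t|^2)|y|^2\le\frac{K(2+|M_t|^2)}{\delta}\,m(t).$$
Gronwall's lemma gives $m\equiv0$. Thus $\Psi(t,0)=0\le\Psi(t,y)$, which proves the first two claims.

*Bound for $M$.* We use the classical semiconcavity argument, see [8]. Let $a(t)=1-t/\ell$ and $w(t,y)=u(X+ay)-U-aP\cdot y$. For a.e. $(t,y)$ with $y$ small, and with $\zeta=\nabla u(X+ay)$, (2.2) yields
$$\partial_tw=E(X,P;ay,\zeta)-H(X+ay,\zeta)-\frac{(\zeta-P)\cdot y}\ell\ge-\Big(K+\frac1{2\kappa\ell^2}\Big)|y|^2.$$
Since $w(\ell,y)=0$, integration gives $u(x+y)-u(x)-\xi\cdot y\le(K\ell+\frac1{2\kappa\ell})|y|^2$, and (2.5) follows. □

### 2.2. Interior estimates

The lemma provides an elliptic inequality that is valid on the active set as well.

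**Corollary 2.3.** *Let $u$ solve (1.2) under Assumption 2.1. If $(\xi,M)\in J^-u(x)$, $0<\ell\le1$ and $K\ell<d_\Gamma(x)$, then*
$$\mathcal P^-(M)\le\frac c\ell,\qquad F_0(x,M)\le\omega(K\ell)|M|+\frac c\ell,$$
*where $c$ depends only on $d,\nu,\kappa,K,N$.*

*Proof.* It suffices to find $x'$ with $|x'-x|\le K\ell$ and $F_0(x',M)\le c/\ell$. If $F(x,u(x),\xi,M)\le0$, take $x'=x$. Otherwise $H(x,\xi)=0$, and the characteristic stays within distance $K\ell$ of $x$ up to time $\ell$. If (2.4) fails at some $t$, take $x'=X(t)$. If (2.4) holds, take $x'=x$ and use (2.5). □

**Theorem 2.4** (interior $C^{1,\alpha}$ and $W^{2,p}$ regularity). *Let $u$ solve (1.2) under Assumption 2.1. Then $u\in C^{1,\alpha_0}_{\rm loc}(\Omega)$ for some $\alpha_0=\alpha_0(d,\nu)>0$. If $F_0$ is concave in $M$, then $u\in W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$. The norms on $\Omega'\subset\subset\Omega$ are bounded in terms of $d,\nu,\kappa,K,N,\omega,p,\|u\|_{L^\infty}$, $\Omega'$ and $\Omega$.*

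*Proof.* We work in a fixed relatively compact subdomain. Let $0<\varepsilon\le\nu/2$ and choose $\ell$ so small that Corollary 2.3 applies and $\omega(K\ell)\le\varepsilon$. Together with (S2), the corollary gives $\mathcal P^-(D^2u)\le c$ and $\mathcal P^+(D^2u)\ge-N$ in the viscosity sense. By Theorem A.1, $u$ is twice differentiable a.e., and at such points
$$-N\le F_0(x,D^2u)\le\varepsilon|D^2u|+c.$$
Hence there is a measurable $\vartheta$ with values in $[0,1]$ such that
$$G(x,M)=F_0(x,M)-\varepsilon\vartheta(x)|M|$$
satisfies $|G(x,D^2u)|\le c$ a.e.

The operator $G$ is $\frac\nu2$-elliptic, and it is concave in $M$ if $F_0$ is. On sufficiently small balls, $|G(x,M)-G(y,M)|\le2\varepsilon|M|$. By Theorem A.1, $u$ is an $L^d$-viscosity solution of $G(x,D^2u)=k$ with $|k|\le c$. For small $\varepsilon$, Theorem A.2 gives both assertions. □

## 3. ANALYSIS OF THE CASE OF HÖLDER CONTINUOUS COEFFICIENTS

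**Assumption 3.1.** *In addition to Assumption 2.1, $F$ and $F_0$ are concave in $M$. For some $\theta\in(0,1]$,*
$$|F(x,r,\xi,M)-F(y,s,\zeta,M)|\le N|x-y|^\theta|M|+N\big(|x-y|+|r-s|+|\xi-\zeta|\big)^\theta,$$
*with $N$ uniform for $r,s,\xi,\zeta$ in bounded sets.*

For a unit vector $e$ we use the averaged second difference
$$Z_h(x)=\frac1{h^2}\Big(\frac1{2h}\int_{-h}^hu(x+se)\,ds-u(x)\Big).$$
It equals $u_{ee}/6$ for a quadratic polynomial. In general it tends to $u_{ee}/6$ in the sense of distributions as $h\to0$. No constant below depends on $e$.

### 3.1. Comparison of two scales

The central lemma will be used both in the interior and near the boundary. We therefore isolate the properties on which it rests.

**Definition 3.2.** A *normalized configuration* with constant $c_0\ge1$ consists of a function $u\in\bigcap_{p<\infty}W^{2,p}(B_2)$, a concave $\nu$-elliptic operator $F(x,M)$, a set $A\subset B_2$ and a vector field $b$ with the following properties in $B_2$.

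1. $|F(x,0)|\le c_0$ and $|F(x,M)-F(y,M)|\le c_0|x-y|^\theta(1+|M|)$.
2. $|b|\le c_0$ and $|b(x)-b(y)|\le c_0(|x-y|+|\nabla u(x)-\nabla u(y)|)$.
3. $F(x,D^2u)\ge0$ a.e. If $(\xi,M)\in J^-u(x)$, then $\mathcal P^-(M)\le c_0$, and $F(x,M)\le0$ when $x\notin A$.
4. If $u$ is twice differentiable at $x\in B_{3/2}$, $0<\ell\le1/(4c_0)$ and
$$F(x,D^2u(x))>c_0\ell^\theta(1+|D^2u(x)|),$$
then $X'=-b(X)$, $X(0)=x$, has a solution $X:[0,\ell]\to A$.

Let $p_0$ and $\alpha$ be the exponents in Theorems B.1 and B.2, and fix

$$\delta=\min\Big\{\frac{\theta^2}{16},\frac{\theta p_0}{32d}\Big\},\qquad\eta=\frac{\alpha\delta}3.\tag{3.1}$$

In this subsection, constants depend only on $d,\nu,\theta,c_0$ and a bound for $\|u\|_{W^{2,3d/\eta}(B_2)}$. By the inequalities of Morrey and Hölder,

$$\|\nabla u\|_{C^{0,1-\eta}(B_2)}+\|b\|_{C^{0,1-\eta}(B_2)}\le c,\qquad\Big(\operatorname*{avg}_B|D^2u|^{2d}\Big)^{1/(2d)}\le ch^{-\eta}\tag{3.2}$$

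for every ball $B\subset B_2$ of radius at least $h^3$. In particular, $|Z_h|\le ch^{-\eta}$ in $B_{3/2}$ for $h\le\frac12$.

**Lemma 3.3** (comparison of two scales). *For a normalized configuration there are $h_0,c>0$ with the following property. Let $h\le h_0$, $x_0\in B_1$ and $B^*=B_{h^{2\eta}}(x_0)$. Let $\Phi\in C^2(B^*)$ satisfy $|\nabla\Phi|+|D^2\Phi|\le1/h$. Suppose that $Z_h\le\Phi$ in $B^*$, with equality at $x_0$, and that*
$$b\cdot\nabla(\Phi-Z_h)\ge3h^\eta\quad\text{on }A\cap B^*\cap\{\Phi-Z_h\le1\}.\tag{3.3}$$
*Then $|Z_h(x_0)-Z_{2h}(x_0)|\le ch^{2\eta}$.*

*Proof.* We introduce a radius and two times,
$$\rho=h^{1-\delta},\qquad\tau=h^{\theta/2},\qquad\ell=h^{\theta/4}.$$
The aim is to show that few points of $B_\rho(x_0)$ are starting points of a trajectory that stays in $A$ for time $\ell$. Throughout, $h$ is sufficiently small. The trajectories and their translates used below stay within distance $2\rho+c_0\ell$ of $x_0$. They therefore lie in $B^*$, because $2\eta<\theta/4$.

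*Step 1: inequalities for the gap.* Let $v$ be the standard mollification, at radius $h^3$, of the line average $\bar u=u+h^2Z_h$. By (3.2),
$$|v-\bar u|\le c_1h^3,\quad|\nabla v-\nabla\bar u|\le ch^{3-3\eta},\quad|\nabla v-\nabla u|\le ch^{1-\eta},\quad|D^2v|\le ch^{-\eta}.$$
We can write $v(x)=\int u(x+y)\,d\mu(y)$. Here $\mu$ is a probability measure on $B_{2h}$, and it is an average of mollifiers of radius $h^3$. Concavity, properties 1 and 3, and (3.2) give

$$F(x,D^2v(x))\ge\int F(x,D^2u(x+y))\,d\mu(y)\ge-ch^{\theta-\eta}.\tag{3.4}$$

Define the $C^1$ function
$$Y=h^{-\eta}\Big(\Phi-\frac{v-u}{h^2}+c_1h\Big)\quad\text{on }B^*.$$
Then $Y\ge h^{-\eta}(\Phi-Z_h)\ge0$. The estimates above and (3.3) imply

$$Y(x_0)\le ch^{1-\eta},\qquad|\nabla Y|\le ch^{-1-2\eta},\qquad b\cdot\nabla Y\ge2\ \text{ on }A\cap\{Y\le1\}.\tag{3.5}$$

Suppose that a $C^2$ function $\varphi$ touches $Y$ from below at $z$. Since $u=v+h^2(h^\eta Y-\Phi-c_1h)$, the matrix
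$$M=D^2v+h^{2+\eta}D^2\varphi-h^2D^2\Phi$$
belongs to an element of $J^-u(z)$. In all cases $\mathcal P^-(M)\le c_0$. If $z\notin A$, then (3.4) also gives
$$\mathcal P^-(M-D^2v)\le F(z,M)-F(z,D^2v)\le ch^{\theta-\eta}.$$
Consequently

$$\mathcal P^-(D^2\varphi(z))\le\begin{cases}ch^{\theta-2-2\eta}&\text{if }z\notin A,\\ ch^{-2-2\eta}&\text{if }z\in A.\end{cases}\tag{3.6}$$

*Step 2: a supersolution in a moving frame.* By Peano's theorem, $X'=-b(X)$, $X(0)=x_0$, has a solution on $[0,\tau]$. For $|y|<2\rho$ set
$$W(y)=\min\Big\{\tau,\ \min_{0\le t\le\tau}\big(Y(X(t)+y)+t\big)\Big\}.$$
This function is continuous, $0\le W\le\tau$, and $W(0)\le ch^{1-\eta}$. We claim that

$$\mathcal P^-(D^2W)\le ch^{\theta-2-2\eta}+\frac\nu\tau|\nabla W|^2\quad\text{in }B_{2\rho}\tag{3.7}$$

in the viscosity sense.

Let $\varphi$ touch $W$ from below at $y$. If $W(y)=\tau$, then $\varphi$ has a local maximum at $y$ and the inequality holds. Otherwise the inner minimum is attained at some $t<\tau$. The function $\varphi(\cdot-X(t))-t$ touches $Y$ from below at $z=X(t)+y$. Thus $\nabla\varphi(y)=\nabla Y(z)$, and $Y(z)<1$.

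If $z\notin A$, the claim follows from (3.6). Let $z\in A$. The right derivative of $s\mapsto Y(X(s)+y)+s$ at $t$ is nonnegative, so $b(X(t))\cdot\nabla Y(z)\le1$. On the other hand, $b(z)\cdot\nabla Y(z)\ge2$ by (3.5). Subtraction gives
$$1\le|b(z)-b(X(t))|\,|\nabla\varphi(y)|\le c\rho^{1-\eta}|\nabla\varphi(y)|.$$
The second case of (3.6) now yields
$$\mathcal P^-(D^2\varphi)\le ch^{-2-2\eta}\rho^{2-2\eta}|\nabla\varphi|^2\le ch^{-2\delta-4\eta}|\nabla\varphi|^2.$$
Since $2\delta+4\eta<\theta/2$, this proves (3.7).

It follows that $V=1-e^{-W/\tau}\ge0$ satisfies $\mathcal P^-(D^2V)\le c\tau^{-1}h^{\theta-2-2\eta}$. By Theorem B.1,
$$\Big(\operatorname*{avg}_{B_\rho}V^{p_0}\Big)^{1/p_0}\le c\big(h^{1-\eta-\theta/2}+h^{\theta/2-2\delta-2\eta}\big)\le ch^{\theta/4}.$$
Hence the set $\Sigma=\{x_0+y:|y|<\rho,\ W(y)=\tau\}$ satisfies

$$|\Sigma|\le ch^{\theta p_0/4}|B_\rho|.\tag{3.8}$$

*Step 3: long trajectories start in $\Sigma$.* Let $|y|<\rho$ and $W(y)<\tau$. Suppose that $\widetilde X:[0,\ell]\to A$ solves $\widetilde X'=-b(\widetilde X)$ with $\widetilde X(0)=x_0+y$.

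The difference $\widetilde X-X-y$ vanishes at $t=0$. Its derivative is bounded by $c\rho^{1-\eta}$ as long as its length is at most $\rho$. Since $c\tau\rho^{1-\eta}<\rho$, its length is at most $c\tau\rho^{1-\eta}$ on all of $[0,\tau]$.

Choose $t_*<\tau$ with $Y(X(t_*)+y)<\tau$. By (3.5),
$$Y(\widetilde X(t_*))\le\tau+ch^{-1-2\eta}\tau\rho^{1-\eta}\le ch^{\theta/2-\delta-3\eta}<\ell.$$
Again by (3.5), $Y\circ\widetilde X$ decreases with speed at least $2$ from time $t_*$ on. As $t_*\le\ell/2$, we obtain $Y(\widetilde X(\ell))<0$, which is impossible. Property 4 therefore gives

$$0\le F(x,D^2u)\le c_0\ell^\theta(1+|D^2u|)\quad\text{a.e. in }B_\rho(x_0)\setminus\Sigma.\tag{3.9}$$

*Step 4: approximation by an unconstrained solution.* Let $B=B_\rho(x_0)$. By (3.9), property 1 and $\rho\le\ell$,
$$|F(x_0,D^2u)|\le c(\ell^\theta+\chi_\Sigma)(1+|D^2u|)\quad\text{a.e. in }B.$$
The Cauchy–Schwarz inequality, (3.2), (3.8) and (3.1) imply
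$$\Big(\operatorname*{avg}_B|F(x_0,D^2u)|^d\Big)^{1/d}\le c\big(h^{\theta^2/4}+h^{\theta p_0/(8d)}\big)h^{-\eta}\le ch^{4\delta-\eta}.$$

Let $w$ solve $F(x_0,D^2w)=0$ in $B$ with $w=u$ on $\partial B$. Then $u-w$ satisfies a linear uniformly elliptic equation with right hand side $F(x_0,D^2u)$. The Aleksandrov maximum principle ([12], Thm. 9.1) gives
$$\|u-w\|_{L^\infty(B)}\le c\rho^2h^{4\delta-\eta}=ch^{2+2\delta-\eta}.$$
By (3.2), $u$ is within $c\rho^2h^{-\eta}$ of an affine function on $B$, and hence so is $w$. Theorem B.2 yields $[D^2w]_{C^{0,\alpha}(B_{\rho/2}(x_0))}\le c\rho^{-\alpha}h^{-\eta}$.

If $\Pi$ is the second order Taylor polynomial of $w$ at $x_0$, we conclude that
$$|u-\Pi|\le ch^2\big(h^{2\delta-\eta}+h^{\alpha\delta-\eta}\big)\le ch^{2+2\eta}\quad\text{in }B_{2h}(x_0).$$
Both $Z_h(x_0)$ and $Z_{2h}(x_0)$ are therefore within $ch^{2\eta}$ of $\Pi_{ee}/6$. □

### 3.2. Interior bound for the Hessian

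For a $C^1$ solution of (1.2) we put
$$A=\{x\in\Omega:H(x,\nabla u(x))=0\},\qquad b(x)=H_\xi(x,\nabla u(x)).$$
Condition (3.3) will come from the following Riccati inequality.

**Lemma 3.4.** *If $x\in A$ and $h<d_\Gamma(x)$, then $b\cdot\nabla Z_h\le K-\frac\kappa2Z_h^2$ at $x$.*

*Proof.* Let $\zeta(s)=\nabla u(x+se)$, let $\xi$ be its mean over $[-h,h]$, and let $\sigma^2=\operatorname{avg}|\zeta-\xi|^2$. Averaging the lower bound (2.2) for $E(x,\xi;se,\zeta(s))$ and using (S1), we get
$$H(x,\xi)\le Kh^2-\tfrac\kappa2\sigma^2.$$
The identity
$$h^2Z_h(x)=\frac1{2h}\int_{-h}^h\operatorname{sign}(s)\,(h-|s|)\,(\zeta(s)-\xi)\cdot e\,ds$$
shows that $\sigma\ge h|Z_h(x)|$. Finally, convexity and $x\in A$ give
$$H(x,\xi)\ge b\cdot(\xi-\nabla u(x))=h^2\,b\cdot\nabla Z_h(x).$$
These three inequalities prove the claim. □

**Theorem 3.5** (optimal interior regularity). *Under Assumption 3.1, every solution of (1.2) belongs to $C^{1,1}_{\rm loc}(\Omega)$. Its norm on $\Omega'\subset\subset\Omega$ is bounded in terms of $H$, $d,\nu,N,\omega,\theta,\|u\|_{L^\infty}$, $\Omega'$ and $\Omega$.*

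*Proof.* After a translation and a dilation we may assume $\overline B_3\subset\Omega$. By Theorem 2.4, $u\in W^{2,p}(B_2)$ for all $p<\infty$. In particular, $\nabla u\in C^{0,1/2}(B_2)$.

We replace $F$ by $F(x,u(x),\nabla u(x),M)$, for which $u$ is still a solution, and replace $\theta$ by $\theta/2$. Then properties 1 and 2 of Definition 3.2 hold. Property 3 follows from (S2), (S3) and Corollary 2.3.

For property 4, let $M=D^2u(x)$. By (2.1) we have $x\in A$. Along the characteristic from $(x,\nabla u(x))$,
$$F(X(t),M-2KtI)\ge F(x,M)-c\ell^\theta(1+|M|)\quad\text{for }t\le\ell,$$
which is positive if $c_0$ is large. Lemma 2.2 gives $P(t)=\nabla u(X(t))$. Thus $X(t)\in A$ and $X'=-b(X)$, and we have a normalized configuration.

Let $\Phi_0=a/(1-|x|^2)$. Since $|\nabla\Phi_0|\le2\Phi_0^2/a$, we can fix $a$ so large that
$$\tfrac\kappa2\Phi_0^2-K-K|\nabla\Phi_0|\ge3\quad\text{in }B_1.$$
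Put $S(h)=\max_{B_1}(Z_h-\Phi_0)$. Suppose that $h$ is small and $S(h)>1$, and let $x_0$ be a maximum point. Then $\Phi_0(x_0)\le ch^{-\eta}$, so $1-|x_0|\ge h^\eta/c$. Hence $B^*\subset B_1$, and $|\nabla\Phi_0|+|D^2\Phi_0|\le ch^{-3\eta}\le1/h$ on $B^*$.

Take $\Phi=\Phi_0+S(h)$. Wherever $\Phi-Z_h\le1$ we have $Z_h\ge\Phi_0$, so Lemma 3.4 gives (3.3). By Lemma 3.3, $Z_h(x_0)\le Z_{2h}(x_0)+ch^{2\eta}$. We have shown that for all small $h$,
$$S(h)\le\max\{1,\ S(2h)+ch^{2\eta}\}.$$
Therefore $S$ is bounded along a dyadic sequence tending to zero. In the limit, $u_{ee}\le c$ in $B_{1/2}$ for every $e$. Together with $\mathcal P^+(D^2u)\ge-N$, this bounds $|D^2u|$ in $B_{1/2}$. □

## 4. ANALYSIS OF THE DIRICHLET PROBLEM

**Assumption 4.1.** *The boundary $\Gamma$ is smooth, $g\in C^{1,1}(\overline\Omega)$ with $g_0=\min g>0$, and $0\le f\in L^p(\Omega)$ for some $p\in(d,\infty)$.*

We extend $g$ to a positive $C^{1,1}$ function on $\mathbb R^d$ and take $H=|\xi|^2-g^2$. If $f$ is continuous, a function in $W^{2,p}_{\rm loc}\cap C(\overline\Omega)$ that satisfies (1.1) a.e. is a solution in the sense of Section 2, by Bony's maximum principle [3].

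### 4.1. The multiplier and the regularization

**Lemma 4.2** (comparison). *Let $f\ge0$, and let $g>0$ be continuous. Let $u,w\in C^1(\Omega)\cap C(\overline\Omega)$ vanish on $\Gamma$. Suppose that $|\nabla w|\le g$ and, in the sense of distributions, that $-\Delta w\le f$ in $\Omega$ and $-\Delta u=f$ in $\{|\nabla u|<g\}$. Then $w\le u$.*

*Proof.* Suppose that $sw-u$ has a positive maximum for some $s\in(0,1)$. At each maximum point $|\nabla u|=s|\nabla w|<g$, so $sw-u$ is subharmonic nearby. The set of maximum points is then both open and compact in $\Omega$, which is impossible. Let $s\to1$. □

**Theorem 4.3** (global bound for the multiplier). *Under Assumption 4.1, problem (1.1) has a unique solution $u\in W^{2,p}(\Omega)$. It is nonnegative, and*
$$0\le\lambda=\Delta u+f\le f+c_*\quad\text{a.e. in }\Omega,\tag{4.1}$$
*where $c_*$ depends only on $\Omega$, a lower bound for $g_0$ and an upper bound for $\|g\|_{C^{1,1}}$.*

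*Proof. Smooth data.* Let $f>0$ and $g$ be smooth. By [13], Theorem 3.4, there is a solution in $W^{1,\infty}(\Omega)\cap W^{2,p}_{\rm loc}(\Omega)$. We extend it by zero, which preserves (S1) and hence (2.3).

It suffices to show that $M\le cI$ whenever $x\in\Omega$, $(\xi,M)\in J^-u(x)$ and $\operatorname{tr}M>2dK$. In this situation $H(x,\xi)=0$, and (2.4) holds for $t\le1$ as long as $X(t)\in\Omega$. If $X([0,1])\subset\Omega$, we apply (2.5).

Otherwise let $T\in(0,1]$ be the first time at which $z=X(T)$ lies on $\Gamma$, and let $n$ be the inner normal at $z$. Lemma 2.2 gives $u(X(t))=U(t)$ on $[0,T]$, so $U(T)=0$. Here $X'=-2P$, $U'=-2|P|^2$ and $|P|=g(X)$. As $t\uparrow T$, the inequality $u(X(t))\le(g(z)+o(1))\,d_\Gamma(X(t))$ yields $g(z)\le P(T)\cdot n$. Hence $P(T)=g(z)n$.

For small $y$, let $t=T+n\cdot y/(2g(z))$. Then
$$X(t)+y=z+y-(n\cdot y)n+O(|y|^2),\qquad U(t)+P(t)\cdot y=O(|y|^2).$$
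The point $X(t)+y$ is within $O(|y|^2)$ of $\Gamma$, so $u(X(t)+y)=O(|y|^2)$. These bounds depend only on $\Omega$ and $g$. By (2.3),
$$u(x+y)-u(x)-\xi\cdot y\le c|y|^2,$$
and therefore $M\le2cI$. This proves (4.1). Linear elliptic regularity gives $\|u\|_{W^{2,p}(\Omega)}\le c(1+\|f\|_{L^p})$.

*General data.* Approximate $f$ in $L^p$ by smooth positive functions. Approximate $g$ uniformly by smooth functions that are bounded in $C^{1,1}$. A subsequence of the solutions converges weakly in $W^{2,p}(\Omega)$ and strongly in $C^1(\overline\Omega)$. The limit satisfies (4.1) and $|\nabla u|\le g$, and $-\Delta u=f$ on the open set $\{|\nabla u|<g\}$. Uniqueness and $u\ge0$ follow from Lemma 4.2. □

We enlarge $c_*$ so that it is valid for all the bounds $(g^2+s)^{1/2}$, $0\le s\le1$.

**Corollary 4.4** (error of the regularization). *Let Assumption 4.1 hold with $f\in L^\infty(\Omega)$, and let $\gamma\ge\Lambda:=\|f\|_{L^\infty}+c_*$. Every solution $u_\gamma\in W^{2,p}(\Omega)$ of (1.3) satisfies*
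$$0\le u_\gamma-u\le\frac{\Lambda}{2g_0^2\,\gamma}\,u\quad\text{in }\Omega.$$

*Proof.* Let $\tilde u$ solve (1.1) with the bound $(g^2+\Lambda/\gamma)^{1/2}$. On its inactive set, $-\Delta\tilde u=f$. On its active set, the penalty term in (1.3) equals $\Lambda$ and $-\Delta\tilde u\ge-c_*$. Thus $\tilde u$ is a supersolution of (1.3), while $u$ is a subsolution.

All three gradients are bounded, so the weak maximum principle with bounded drift gives $u\le u_\gamma\le\tilde u$. Lemma 4.2 gives $(1+\Lambda/(g_0^2\gamma))^{-1/2}\tilde u\le u$, and the claim follows. □

### 4.2. Regularity up to the boundary

**Lemma 4.5.** *Let Assumption 4.1 hold with $f\in C^{0,\theta}(\overline\Omega)$, $\theta\in(0,1)$. There are $s_0,c>0$ such that, for all $z\in\Gamma$ and $s\le s_0$, the solution is within $cs^2$ of an affine function on $\Omega_s=B_s(z)\cap\Omega$.*

*Proof.* Integration of the constraint along normals gives $u\le\psi:=g\,d_\Gamma+c\,d_\Gamma^2$ near $\Gamma$, and $\psi$ is $C^{1,1}$ there. The function $w=\psi-u$ is nonnegative, vanishes on $\Gamma$, and satisfies $|\Delta w|\le c$ by (4.1). Its inner normal derivative at $z$ is $\beta=g(z)-|\nabla u(z)|$.

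Let $w_1\ge0$ be harmonic in $\Omega_{2s}$ with the boundary values of $w$. The barrier $c(4s\,d_\Gamma-d_\Gamma^2)$ shows that $|w-w_1|\le cs\,d_\Gamma$. By Hopf's lemma and the boundary Harnack inequality, the supremum of $w_1/d_\Gamma$ on $\Omega_s$ is at most a fixed multiple of its infimum. This infimum is at most $\beta+cs$. Hence
$$0\le w\le c(\beta s+s^2)\quad\text{in }\Omega_s.$$
Put $s_*=s_0\beta/\max g$. For $s_*\le s\le s_0$ the claim follows, with the affine function $L(x)=g(z)\,n\cdot(x-z)$, where $n$ is the inner normal at $z$.

Suppose that $s_*>0$. The boundary $W^{2,2d}$ estimate for $w$, rescaled to $\Omega_{s_*}$, gives
$$|\nabla u(x)-\nabla u(z)|\le c\,(s_*|x-z|)^{1/2}\quad\text{in }\Omega_{s_*/2}.$$
Thus $|\nabla u|<g$ in $\Omega_{\varepsilon s_*}$ for a fixed small $\varepsilon$, and $-\Delta u=f$ there. The restriction of $L$ to $\Gamma$ is smooth and vanishes at $z$ together with its tangential gradient. The rescaled boundary Schauder estimate for $u-L$ therefore gives $|D^2u|\le c$ in $\Omega_{\varepsilon s_*/2}$. This settles $s\le\varepsilon s_*/2$. The remaining radii are comparable to $s_*$. □

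**Theorem 4.6** (optimal global regularity). *Let Assumption 4.1 hold with $f\in C^{0,\theta}(\overline\Omega)$ for some $\theta\in(0,1)$. Then the solution of (1.1) belongs to $C^{1,1}(\overline\Omega)$.*

*Proof.* We have $u\in C^1(\overline\Omega)$, and on $\Gamma$ the gradient is a nonnegative multiple of $\nabla d_\Gamma$. We can therefore fix $d_0\le s_0/2$ such that $d_\Gamma$ is smooth on $\{d_\Gamma\le d_0\}$ and $b=2\nabla u$ satisfies

$$b\cdot\nabla d_\Gamma\ge g_0\quad\text{on }A\cap\{d_\Gamma\le d_0\}.\tag{4.2}$$

Let $x\in\Omega$ with $d_\Gamma(x)=4r\le d_0$. By Lemma 4.5, for a suitable affine $L$ the function
$$\tilde u(y)=r^{-2}(u-L)(x+ry)$$
is bounded in $B_3$ independently of $x$. Its Laplacian is bounded by (4.1), so it is uniformly bounded in every $W^{2,q}(B_2)$, $q<\infty$.

Together with $\operatorname{tr}M+f(x+ry)$, the field $b(x+ry)$ and the rescaled active set, $\tilde u$ forms a normalized configuration with a uniform constant. Property 3 follows from (4.1), and property 4 from Lemma 2.2 on the time interval $[0,r\ell]$. The second difference of $\tilde u$ with step $h'=h/r$ is $Z_h(x+ry)$. In particular,

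$$|Z_h(x)|\le c\,(h/d_\Gamma(x))^{-\eta}\quad\text{if }8h\le d_\Gamma(x)\le d_0.\tag{4.3}$$

With $a=75/(\eta g_0)$, define for $h\le d_0/8$
$$S(h)=\max\big\{Z_h(x)+a\,(h/d_\Gamma(x))^\eta:\ 8h\le d_\Gamma(x)\le d_0\big\}.$$
Suppose that $S(h)$ exceeds a large constant $C$, and let $x$ be a maximum point. Theorem 3.5 forces $d_\Gamma(x)\le d_0/2$. By (4.3), $h'=4h/d_\Gamma(x)$ is as small as we wish if $C$ is large. Hence $B_r(x)$ lies in the set over which the maximum is taken, and $x$ is admissible for $S(2h)$.

We apply Lemma 3.3 to $\tilde u$ at the origin, with step $h'$ and
$$\Phi(y)=S(h)-a\,\big(h/d_\Gamma(x+ry)\big)^\eta.$$
The first and second derivatives of $\Phi$ are bounded on $B_1$. There $3r\le d_\Gamma\le5r$, so on the active set (4.2) gives
$$b\cdot\nabla\Phi\ge\tfrac1{25}\,a\eta g_0(h')^\eta=3(h')^\eta.$$
At active points with $\Phi-Z_h\le1$ we have $Z_h\ge C-a-1$, and Lemma 3.4 gives $b\cdot\nabla Z_h\le0$. Thus (3.3) holds. For small $h'$ we obtain
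$$Z_h(x)-Z_{2h}(x)\le c(h')^{2\eta}\le a(2^\eta-1)\big(h/d_\Gamma(x)\big)^\eta,$$
which implies $S(h)\le S(2h)$.

Consequently $S(h)\le\max\{C,S(2h)\}$ for $h\le d_0/16$. As before, $u_{ee}\le c$ near $\Gamma$ for every $e$. Together with $\Delta u\ge-f$ and Theorem 3.5, this bounds $D^2u$ in $\Omega$. □

## 5. SHARPNESS OF THE RESULTS

Hölder continuity of $f$ cannot be replaced by continuity in Theorems 3.5 and 4.6, since this already fails when the constraint is inactive. We now examine the conclusion and the hypotheses on the constraint.

**Example 5.1.** Let $\Omega=B_1$, $f\equiv1$ and $g\equiv g_0=1/(2d)$; compare [13], Example 4.3. The solution $u_0$ of (1.1) equals $g_0(1-|x|)$ for $|x|\ge\frac12$, and a constant minus $|x|^2/(2d)$ for $|x|\le\frac12$. Its multiplier vanishes in $B_{1/2}$ and is at least $1/d$ outside. Thus $u_0\notin C^2$.

**Example 5.2.** Uniform convexity cannot be weakened to strict convexity. The convex function $u=(|x_1|^{4/3}+|x_2|^{4/3})^{3/4}$ solves
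$$\max\{-\Delta u,\ u_{x_1}^4+u_{x_2}^4-1\}=0$$
away from the origin. It is not in $W^{2,3/2}$ near the axes.

The next construction adds oscillations of increasing frequency, in the manner of Nash [17]. Their phases are constant along the gradient lines. As a result, the Laplacian changes by order one, while $|\nabla u|^2$ changes only by the square of the wavelength.

**Theorem 5.3** (a singular multiplier). *Let $d\ge2$, $\Omega=B_1$ and $f\equiv1$. Let $\omega$ be a concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\to0$. There is a positive $g\in C^1(\overline\Omega)$ with*
$$|\nabla g(x)-\nabla g(y)|\le c\,\omega(|x-y|)$$
*for which (1.1) has a viscosity solution $u\in C^1(\overline\Omega)$ whose multiplier $\Delta u+1$ is a measure that is not absolutely continuous. In particular, $u\notin W^{2,1}_{\rm loc}(\Omega)$, and (1.1) has no solution in $W^{2,p}_{\rm loc}(\Omega)\cap C(\overline\Omega)$ with $p>d$.*

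*Proof.* We start from $u_0$ in Example 5.1. Choose a ball $B$ whose closure lies in $\{\frac12<|x|<1,\ x_1<0\}$. Choose $\chi_0,\zeta\in C_c^\infty(B;[0,1])$ with $\chi_0\not\equiv0$ and $\zeta=1$ on $\operatorname{supp}\chi_0$.

We construct $u_n\in u_0+C_c^\infty(B)$ and $\chi_n\in C_c^\infty(B;[0,1])$. Writing $\lambda_n=\Delta u_n+1$ and $m=\frac12\int\chi_0\lambda_0>0$, we require

$$\lambda_n>0\ \text{ and }\ \partial_1u_n>0\ \text{ on }\overline B,\qquad\int\chi_j\lambda_n>m\ \ (0\le j\le n),\qquad\int\chi_n\le2^{-n}|B|.\tag{5.1}$$

These conditions hold for $n=0$.

*The perturbation.* Given $u_n$, extend $\nabla u_n/\partial_1u_n$ from $\overline B$ to a smooth field on $\mathbb R^d$ that has first component $1$ and is constant outside a compact set. Let $\varphi(x)$ be the second coordinate of the point where the integral curve through $x$ meets $\{x_1=0\}$. Then $\varphi$ is smooth, $\nabla\varphi\ne0$, and $\nabla u_n\cdot\nabla\varphi=0$ on $\overline B$.

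Choose smooth $1$-periodic functions $k>0$ and $0\le\vartheta\le1$ such that
$$\operatorname{avg}k=1,\qquad\operatorname{avg}\vartheta<2^{-n-1},\qquad\operatorname{avg}(\vartheta k)\int\chi_0\lambda_n>m.$$
This is achieved by concentrating almost all the mass of $k$ on a short interval where $\vartheta=1$. Let $\psi$ be periodic with $\psi''=k-1$, and let $a=\zeta\lambda_n/|\nabla\varphi|^2$. For a large parameter $\mu$, set
$$w=\mu^{-2}a\,\psi(\mu\varphi),\qquad u_{n+1}=u_n+w,\qquad\chi_{n+1}=\chi_0\,\vartheta(\mu\varphi).$$
With constants depending on $n$ but not on $\mu$, we have $\|w\|_{C^1}=O(\mu^{-1})$ and
$$\lambda_{n+1}=\lambda_n\big(1-\zeta+\zeta\,k(\mu\varphi)\big)+O(\mu^{-1})\quad\text{on }\overline B.$$

The two positivity conditions in (5.1) therefore persist for large $\mu$. The integral conditions for $j\le n$ persist because $\int\chi_j\Delta w=\int w\,\Delta\chi_j\to0$. Since $\nabla\varphi\neq0$, a periodic function of $\mu\varphi$ converges weakly to its mean. Hence
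$$\int\chi_{n+1}\lambda_{n+1}\to\operatorname{avg}(\vartheta k)\int\chi_0\lambda_n,\qquad\int\chi_{n+1}\to\operatorname{avg}\vartheta\int\chi_0.$$
Thus (5.1) holds for $n+1$ if $\mu$ is large.

*The change in the constraint.* The orthogonality of $\nabla u_n$ and $\nabla\varphi$ gives
$$G_n:=|\nabla u_{n+1}|^2-|\nabla u_n|^2=2\mu^{-2}\psi(\mu\varphi)\,\nabla a\cdot\nabla u_n+|\nabla w|^2.$$
Consequently $|D^jG_n|\le c_n\mu^{j-2}$ for $j=0,1,2$. Both $\omega(r)$ and $r/\omega(r)$ are nondecreasing, so
$$|\nabla G_n(x)-\nabla G_n(y)|\le2c_n\min\{|x-y|,\mu^{-1}\}\le\frac{2c_n}{\mu\,\omega(1/\mu)}\,\omega(|x-y|).$$
The last coefficient tends to zero as $\mu\to\infty$. We take $\mu$ so large that this coefficient, $\|G_n\|_{C^1}$ and $\|w\|_{C^1}$ are all at most $2^{-n-2}g_0^2$.

*The limit.* The functions $u_n$ converge in $C^1(\overline\Omega)$ to some $u$. The function $g=(g_0^2+\sum_nG_n)^{1/2}$ is positive and has the asserted regularity. We have $|\nabla u|=g$ for $|x|\ge\frac12$, while $u=u_0$ and $g=g_0$ outside $B$. Moreover, $\lambda=\Delta u+1$ is a nonnegative distribution, hence a measure. Thus $u$ satisfies (S1)–(S3) and the boundary condition.

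By (5.1), $\int\chi_j\,d\lambda\ge m$ for every $j$, although $0\le\chi_j\le1$ and $\int\chi_j\to0$. Hence $\lambda$ is not absolutely continuous. A solution in $W^{2,p}_{\rm loc}\cap C(\overline\Omega)$ with $p>d$ would coincide with $u$ by Lemma 4.2, so none exists. □

The one-dimensional $L^2$ bound for the multiplier in [13] therefore has no counterpart for $d\ge2$ in terms of $\|g\|_{H^1}$, or even of $\|g\|_{C^{1,\beta}}$ with $\beta<1$.

## 6. CONCLUSION AND OUTLOOK

Under a uniformly convex $C^{1,1}$ gradient constraint, the classical continuity and Hölder hypotheses on an elliptic operator give the classical interior regularity, up to the limit $C^{1,1}$ imposed by the free boundary. For (1.1), the class $C^{1,1}$ is the exact threshold for $g$ among moduli of continuity of $\nabla g$.

Several questions remain open. We have proved boundary regularity only for the Laplacian with zero boundary values, and we have not treated Dini continuous data. Our Hessian bound concerns the limit problem, and a bound for (1.3) that is uniform in $\gamma$ would be useful for discretization. Finally, the polyhedral constraints of portfolio optimization with transaction costs lie outside Assumption 2.1.

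## APPENDIX

### A – Equations with measurable coefficients

Let $G(x,M)$ be measurable in $x$ and $\nu$-elliptic, with $G(x,0)=0$, and let $k\in L^\infty$. A continuous function $u$ is an *$L^d$-viscosity solution* of $G(x,D^2u)=k$ if the following holds for every $\varphi\in W^{2,d}_{\rm loc}$. The essential upper limit of $G(\cdot,D^2\varphi)-k$ is nonnegative at each local maximum of $u-\varphi$, and its essential lower limit is nonpositive at each local minimum.

**Theorem A.1** ([6, 19]). *Let $u$ be continuous and satisfy $\mathcal P^-(D^2u)\le c$ and $\mathcal P^+(D^2u)\ge-c$ in the viscosity sense. Then $u$ is twice differentiable a.e. If in addition $G(x,D^2u)=k$ a.e., then $u$ is an $L^d$-viscosity solution of this equation.*

We recall why the second assertion holds. At a local maximum of $u-\varphi$, which may be taken strict, the Aleksandrov–Bakelman–Pucci estimate of [6] shows that the upper contact set in every small ball has positive measure. At almost every contact point $D^2u\le D^2\varphi$, and so $G(\cdot,D^2\varphi)\ge k$. Minima are treated in the same way.

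**Theorem A.2** (Caffarelli [4]; see [6, 19] for measurable coefficients). *Let $u$ be a bounded $L^d$-viscosity solution of $G(x,D^2u)=k$ in $B_r$. Suppose that $|G(x,M)-G(y,M)|\le\varepsilon|M|$ in $B_r$.*

1. *If $\varepsilon\le\varepsilon_0(d,\nu)$, then $u\in C^{1,\alpha_0}(B_{r/2})$ for some $\alpha_0(d,\nu)>0$.*
2. *If $G$ is concave in $M$, $d<p<\infty$ and $\varepsilon\le\varepsilon_0(d,\nu,p)$, then $u\in W^{2,p}(B_{r/2})$.*

*The respective norms are at most $c(d,\nu,p,r)(\|u\|_{L^\infty}+\|k\|_{L^\infty})$.*

### B – Weak Harnack inequality and Evans–Krylov theorem

**Theorem B.1** ([5], Thm. 4.8). *There are $p_0,c>0$, depending only on $d$ and $\nu$, with the following property. If $V\ge0$ is continuous and $\mathcal P^-(D^2V)\le k$ in $B_{2\rho}$ in the viscosity sense, with a constant $k\ge0$, then*
$$\Big(\operatorname*{avg}_{B_\rho}V^{p_0}\Big)^{1/p_0}\le c\Big(\inf_{B_\rho}V+\rho^2k\Big).$$

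**Theorem B.2** ([5], Thm. 6.6, together with Perron's method). *Let $G(M)$ be concave and $\nu$-elliptic. For continuous boundary values, $G(D^2w)=0$ has a solution $w\in C^2(B_\rho)\cap C(\overline B_\rho)$. There are $\alpha\in(0,1)$ and $c$, depending only on $d$ and $\nu$, such that*
$$\rho^{2+\alpha}[D^2w]_{C^{0,\alpha}(B_{\rho/2})}\le c\big(\|w\|_{L^\infty(B_\rho)}+\rho^2|G(0)|\big).$$
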